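# The Price of Adapting to Non-stationarity in Contextual Bandits: A Characterization by Replay Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lee, Luo and Wei (2019) showed that randomly scheduled replay phases let a contextual bandit algorithm handle distribution switches at no cost on stationary data. We determine when this is possible for other forms of non-stationarity, and what it costs otherwise. To every family of temporal patterns we attach a combinatorial *replay game*. Under mild conditions on the family, its value gives the optimal trade-off between stationary and dynamic regret, up to logarithmic factors. The matching algorithm uses a number of ERM calls polynomial in the horizon and in the number of time windows involved.

The price can be polynomial. With $T$ rounds, $K$ actions, $e^d$ policies, and $n\ge K$ distributions recurring over $S$ segments, the optimal regret is $\widetilde\Theta(\sqrt{KT(S+dn)})$ when $n$ is known. For algorithms that are also optimal on stationary data it is $\widetilde\Theta(\sqrt{KT(S+d\min\{n^2,S\})})$, and one algorithm attains this for all $S$ and $n$. Similarly, an unknown period $P=T^{o(1)}$ costs a factor $P^{1-o(1)}$ instead of $\sqrt P$, up to logarithms.

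## 1 Introduction

*Dynamic regret* compares a learner with the best policy of each round. To keep it small under bandit feedback, the learner must keep trying actions that used to be bad. If the environment turns out to be stationary, this exploration is wasted.

Chen et al. (2019) showed that for one kind of non-stationarity the waste is negligible. If the distribution is constant on $S$ intervals, their algorithm has regret $\widetilde O(\sqrt{KSTd})$ without knowing $S$, where $d=\ln|\Pi|$ for the policy class $\Pi$. It concentrates the extra exploration in randomly placed replay phases.

Environments also change in other ways. They are seasonal, they follow external covariates, and they return to earlier states. Counting switches is uninformative here: two alternating distributions already give $S=T$. Chen et al. raised one such case when they asked whether replay provides long-term memory. The general question is which forms of non-stationarity can be handled for free, and what the others cost.

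We answer it with a game that involves no rewards, contexts or policies. One player picks a small random set of rounds. The other picks some regimes from an allowed pattern, and scores a point for each of their rounds until one of them has a large overlap with the random set. A rescaling of the value of this game defines a function $V_\Sigma(B)$ for every family $\Sigma$ of patterns.

**Main Result.** *Suppose that $\Sigma$ involves at most $T^{4d}$ distinct time windows and is balanced in the sense of Section 3. Then, up to logarithmic factors in each coordinate, the optimal pairs (regret on stationary data, regret on $\Sigma$) are $(B,\ B+V_\Sigma(B))$ for $\sqrt{KTd}\le B\le T$.*

Thus exploring on a random set of rounds drawn in advance is optimal for every such family. The table lists some consequences. Entries are regrets in units of $\sqrt{KTd}$, ignoring logarithms and the trivial cap $T$.

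| Non-stationarity | Tuned to the family | Also optimal on stationary data |
|---|---|---|
| $S$ intervals (Chen et al.) | $\sqrt S$ | $\sqrt S$ |
| $m$ intervals in one of $q$ known orderings of time | $\sqrt m$ | $\sqrt m+\min\{q,m\}$ for worst-case orderings |
| Period at most $P\le T^{1/k}$ | $\sqrt P$ | between $P^{k/(k+1)}$ and $P$ |
| $S$ intervals, $n\ge K$ distinct distributions | $\sqrt{S/d}+\sqrt n$ | $\sqrt{S/d}+\min\{n,\sqrt S\}$ |

The last row needs a separate algorithm, which adapts to all $S$ and $n$ at once but is not oracle-efficient. It shows that an algorithm that is optimal on stationary data can have long-term memory, and that this memory helps only when $n$ is below $\sqrt S$.

The proof has two main new elements.

1. **A learner for arbitrary time windows.** It has low regret on every stationary window of a given family, with only logarithmic dependence on the number of windows. The windows build one exploration distribution together, in small increments. In each round, a window either receives an informative sample or proposes policies whose exploration bonus pays for their regret.
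2. **A reduction from algorithms to replay strategies.** For a policy class made of low-degree polynomials, a regime is essentially invisible until it has been explored enough. This holds for each history separately, so the rounds on which any algorithm explores form a strategy in the game.

Section 2 discusses related work and Section 3 defines the game. Section 4 gives the algorithm and Section 5 the main theorem and its consequences. The appendices contain the remaining proofs.

## 2 Related Work

**Adaptivity to non-stationarity.** Luo et al. (2018) gave oracle-efficient algorithms with low regret on intervals. Optimal adaptation to an unknown number of switches is due to Auer et al. (2019) and Chen et al. (2019). It was extended to a black-box reduction by Wei and Luo (2021), to significant switches by Suk and Kpotufe (2022), and to oblivious adversarial multi-armed bandits by Zhang (2026). All these results concern intervals. Our first test, which compares collected reward with a certified value, is in the spirit of Wei and Luo. Appendix D shares Zhang's design of splitting rounds at random between a main learner and challengers, and doubling the learning rate when the challengers gain enough.

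**Lower bounds for adaptation.** Marinov and Zimmert (2021) found the Pareto frontier of model selection for contextual bandits. Their tight bounds require an adaptive adversary or a proper algorithm. We borrow their device of a safe but uninformative action. Our bound holds for oblivious environments, arbitrary algorithms and every family of patterns.

**Recurrence and seasons.** Long-term memory originates with Bousquet and Warmuth (2002). Zheng et al. (2019) study it for experts and multi-armed bandits, and Gafni et al. (2026) for tracking a mean. Oh et al. (2019) apply Exp4 to periodic bandits. We know of no earlier work on the price of adaptation in these settings for general policy classes.

**Oracle-efficient learning and specialists.** Our window learner uses the specialist update of Freund et al. (1997), exploration bonuses as in Beygelzimer et al. (2011), and the variance constraints and sparsification argument of Dudík et al. (2011) and Agarwal et al. (2014). Regret on general subsets of rounds is studied by Blum and Mansour (2007).

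## 3 Preliminaries

There are $K\ge2$ actions and a class $\Pi$ of policies $\mathcal X\to[K]$. Let $d\ge\max\{1,\ln|\Pi|\}$ be an integer, and assume $Kd\le T$. The environment fixes distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X\times[0,1]^K$ and draws $(x_t,r_t)\sim\mathcal D_t$ independently. In round $t$ the learner sees $x_t$, picks $a_t$, and observes $r_t(a_t)$.

For a possibly randomized policy $p$, let $\mathcal R_t(p)$ be its expected reward under $\mathcal D_t$. Let $\pi_t^*$ maximize $\mathcal R_t$ over $\Pi$, with value $\mathcal R_t^*$, and put $\mathrm{Reg}_t(p)=\mathcal R_t^*-\mathcal R_t(p)$. *Regret* means $\sum_t r_t(\pi_t^*(x_t))-r_t(a_t)$.

An *ERM oracle* maps a list of pairs $(x,r)\in\mathcal X\times\mathbb R^K$ to a policy maximizing $\sum r(\pi(x))$, with a fixed tie-breaking rule.

**Schedules.** A *schedule* is a partition of $[T]$ into *regimes*. An environment *follows* it if $\mathcal D_t$ is constant on each regime. A stationary environment follows every schedule.

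Fix a family $\Sigma$ of schedules with at most $m$ regimes each. Its set of *windows* $\mathcal U$ consists of $[T]$ and all regimes of all its schedules. We call $\Sigma$ *balanced* if at least one of its schedules has no regime larger than $2T/m$.

**Definition (replay game).** A *target* $\mathcal W$ is a set of regimes from a single schedule in $\Sigma$. A *replay set* $A\subseteq[T]$ has *hit* $\mathcal W$ by time $t$, at level $h$, if $|A\cap U\cap[t]|\ge h$ for some $U\in\mathcal W$. The *exposure* is
$$X_h(A,\mathcal W)=\bigl|\{t\in\textstyle\bigcup\mathcal W:\ A\text{ has not hit }\mathcal W\text{ by time }t\}\bigr|.$$
Minimizing over the laws of random sets $A$, define
$$\mathcal E(\ell,h)=\min_{\mathbb E|A|\le\ell}\ \max_{\mathcal W}\ \mathbb E X_h(A,\mathcal W),\qquad V_\Sigma(B)=\sup_{0<\varepsilon\le1}\ \varepsilon\,\mathcal E\Bigl(\frac B\varepsilon,\frac{Kd}{\varepsilon^2}\Bigr).$$

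Informally, a budget $B$ buys $B/\varepsilon$ rounds of exploration at accuracy $\varepsilon$. Finding an improvement of size $\varepsilon$ takes $Kd/\varepsilon^2$ of them inside one regime.

If $\Sigma$ is balanced, take $\varepsilon=\min\{1,\sqrt{Kdm/(3T)}\}$. The balanced schedule is then never hit, so
$$V_\Sigma(B)\ge\min\{T,\sqrt{KTmd/3}\}.\tag{1}$$

**More notation.** Fix $\delta\in(0,1)$ and let $\lambda=\lceil20\ln(T/\delta)\rceil$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\lambda$, and $C$ denotes sufficiently large absolute constants.

In upper bounds we add the $K$ constant policies to $\Pi$. This can only raise $\mathcal R_t^*$, preserves oracle access, and keeps $\ln|\Pi|=O(d\lambda)$. Our learners then play mixtures of policies, so $\mathrm{Reg}_t\ge0$. By Azuma's inequality, replacing realized rewards by their conditional means changes regret on any interval by $O(\sqrt{\lambda T})$.

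## 4 Algorithm

The building block is **Pool**, a learner with a rate $\eta\in[\frac1{4\lambda T},\frac1{2K}]$. It may be called on only some rounds, its *own rounds*. The decision to call it is made before the context is seen.

For nonnegative weights $Q$ on $\Pi$ with total mass at most one, let $Q(a|x)=\sum_{\pi:\pi(x)=a}Q(\pi)$ and
$$f_{Q,\pi}(x)=\frac{\eta}{\eta+Q(\pi(x)|x)}\in(0,1].$$
This is a scaled variance: it is large when $Q$ rarely plays the action of $\pi$.

> **Algorithm 1: Pool$(\eta)$**
>
> Set $M=\lceil1/\eta\rceil$, $\eta'=\eta/1027$ and $N_k=\lceil C2^kd\lambda/\eta\rceil$. Each $U\in\mathcal U$ starts with weight $W_U=1$, stage $k_U=0$, an empty buffer, and estimates $\widehat{\mathcal R}_U\equiv0$, $\widehat\phi_U\equiv0$. Write
> $$\widehat g_U(\pi)=\max_{\pi'}\widehat{\mathcal R}_U(\pi')-\widehat{\mathcal R}_U(\pi),\qquad s_U(Q,\pi)=64\widehat\phi_U(Q,\pi)-\widehat g_U(\pi).$$
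> In an own round $t$, only windows containing $t$ take part. Let $w_U$ be their weights, normalized to sum to one.
>
> **Step 1. Build a distribution.** Set $Q^0=0$. For $i=1,\dots,M$, each $U$ proposes $\pi_{U,i}\in\arg\max_\pi s_U(Q^{i-1},\pi)$, and
> $$Q^i=Q^{i-1}+\frac{1-K\eta}M\sum_Uw_U\mathbf 1_{\pi_{U,i}}.$$
>
> **Step 2. Act.** Draw $a_t$ from $p_t(\cdot|x_t)=\eta+Q^M(\cdot|x_t)$. Set $\widehat r_t(a)=r_t(a)\mathbf 1\{a=a_t\}/p_t(a|x_t)$.
>
> **Step 3. Update weights.** Compute
> $$\bar r_U=\frac1M\sum_i\widehat r_t(\pi_{U,i}(x_t)),\qquad \bar f_U=\frac1M\sum_if_{Q^{i-1},\pi_{U,i}}(x_t),\qquad y_U=\bar r_U+1026\bar f_U.$$
> Multiply $W_U$ by $e^{\eta'y_U}/\sum_{U'}w_{U'}e^{\eta'y_{U'}}$.
>
> **Step 4. Update estimates.** If $\max_\pi s_U(Q^M,\pi)\le400\cdot2^{-k_U}$, then $U$ *accepts* the round and adds $(x_t,\widehat r_t)$ to its buffer. When the buffer has $N_{k_U}$ entries, redefine $\widehat{\mathcal R}_U(\pi)$ and $\widehat\phi_U(Q,\pi)$ as the averages of $\widehat r_s(\pi(x_s))$ and $f_{Q,\pi}(x_s)$ over it. Then increase $k_U$ by one and start a new buffer.

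The main algorithm hands each replay set to a copy of Pool tuned to the corresponding accuracy. These copies certify reward levels that are attainable. An alarm is raised when the collected reward falls too far below a certified level. Below, $\kappa=C\lambda^2$ is the factor in Lemma 2.

> **Algorithm 2: Replay-Pool$(B)$**
>
> Let $\varepsilon_j=2^{-j}/\lambda$ and $h_j=Kd/\varepsilon_j^2$. Let $J$ be the first $j\ge1$ with $\varepsilon_j\le\sqrt{Kd/T}$. Learner $0$ is Pool$(\frac12\sqrt{d/(KT)})$, and learner $j\in[J]$ is Pool$(\varepsilon_j/(2K))$.
>
> **Step 1. Draw replay sets.** For each $j\in[J]$, draw $\lambda$ independent sets from an optimal law for $\mathcal E(B/\varepsilon_j,h_j)$. Let $A_j$ be the union of those of size at most $4B/\varepsilon_j$.
>
> **Step 2. Act.** In round $t$, draw $j$ uniformly from $[J]$. Call learner $j$ if $t\in A_j$, and learner $0$ otherwise.
>
> **Step 3. Certify.** When learner $j\ge1$ completes its first $\lceil h_j/(2J)\rceil$ own rounds in a window, it *reports* its average reward on them minus $2\lambda\varepsilon_j$. Let $\mu_t$ be the maximum of zero and all reports up to round $t$.
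>
> **Step 4. Test.** If $t\mu_t-\sum_{s\le t}r_s(a_s)>C\kappa\lambda^2B$, raise the alarm. Use a fresh Pool$(\min\{\frac1{2K},\sqrt{md/(KT)}\})$ in all remaining rounds.

**Oracle-efficiency.** Up to an additive constant, $s_U(Q,\cdot)$ is an ERM objective on the stored sample, with rewards $\widehat r_s(a)+64\eta/(\eta+Q(a|x_s))$. So Pool makes $O(|\mathcal U|/\eta)$ oracle calls per round. Given the replay sets, Replay-Pool runs in time polynomial in $T$, $|\mathcal U|$ and $\lambda$. Drawing these sets needs neither data nor oracle calls. We do not claim that the game can be solved in polynomial time for every $\Sigma$. Any feasible laws can be used, with their exposure in place of $\mathcal E$.

## 5 Main Theorem and Proof Outline

**Theorem 1 (Main Theorem).** *Let $\Sigma$ be a family of schedules with at most $m$ regimes each.*

*(a) Suppose $|\mathcal U|\le T^{4d}$ and $B\ge\sqrt{KTd}$. With probability $1-\delta$, Replay-Pool has regret $\widetilde O(B)$ if the environment is stationary, and*
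$$\widetilde O\bigl(B+V_\Sigma(B)+\sqrt{KTmd}\bigr)$$
*if the environment follows a schedule in $\Sigma$.*

*(b) Suppose $d\ge C\ln^2T$. There is a class $\Pi$ with $\ln|\Pi|\le d$, depending only on $K,T,d$, with the following property. Any algorithm whose expected regret is at most $B$ in all stationary environments has expected regret at least*
$$\frac{V_\Sigma(CB\sqrt{\ln T})}{C\sqrt{\ln T}}$$
*in some environment that follows a schedule in $\Sigma$.*

For balanced families, (1) and the trivial bound $T$ make the last term in (a) redundant. The term $B$ is unavoidable for an algorithm whose stationary regret is $B$, since stationary environments follow every schedule. This gives the Main Result. Part (b) places no restriction on $|\mathcal U|$ or on computation.

**Proof roadmap.** Section 5.1 states the guarantee of Pool. Sections 5.2 and 5.3 prove the two parts of the theorem. Section 5.4 evaluates the game for specific families, and Section 5.5 treats recurring distributions with all parameters unknown.

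### 5.1 A main lemma

Let $\rho_U$ be the largest total variation distance between $\mathcal D_s$ and $\mathcal D_t$ for $s,t\in U$.

**Lemma 2 (Main Lemma).** *Suppose $[T]\in\mathcal U$ and $|\mathcal U|\le T^{4d}$. With probability $1-e^{-\lambda}$, the following holds for all $U\in\mathcal U$ and $t\le T$. If $O$ is the set of own rounds of Pool$(\eta)$ in $U\cap[t]$, then*
$$\sum_{s\in O}\mathrm{Reg}_s(p_s)\le\kappa\Bigl(\frac d\eta+(\eta K+\rho_U)|O|\Bigr),\qquad\kappa=C\lambda^2.$$

The proof is in Appendix B.

### 5.2 From a replay strategy to an algorithm

We prove Theorem 1(a). Let the environment follow $\sigma\in\Sigma$, and write $\mathcal R_U^*$ for the optimal value on a regime $U\in\sigma$. Note that
$$J\le\lambda,\qquad h_j\ge8\lambda^2,\qquad \varepsilon_J\ge\frac{\sqrt{Kd/T}}{2\lambda},\qquad |A_j|\le\frac{4\lambda B}{\varepsilon_j}.$$

With probability $1-\delta$, Lemma 2 holds for all learners, and so do the following three statements.

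1. The average reward in each report of learner $j$ is within $2\lambda\varepsilon_j$ of the average of its conditional means. By the Azuma–Hoeffding inequality, each report fails with probability at most $2e^{-8d\lambda}$, which allows a union bound over $\mathcal U$.
2. If $U\in\sigma$ and $|A_j\cap U|\ge h_j$, then learner $j$ owns at least $h_j/(2J)$ of the first $\lceil h_j\rceil$ rounds of $A_j\cap U$. This is a Chernoff bound with mean at least $8\lambda$.
3. For each $j$ and each target of the form $\mathcal W=\{U\in\sigma:\mathcal R_U^*>z\}$, we have $X_{h_j}(A_j,\mathcal W)\le4V_\Sigma(B)/\varepsilon_j$.

To see the third, note that there are at most $m+1$ such targets, all fixed in advance. By Markov's inequality, each of the $\lambda$ draws is retained and meets the bound with probability at least $1/2$. Enlarging a replay set cannot increase exposure.

**Stationary environments.** Apply Lemma 2 with $U=[T]$ to each learner. At every round $t$ up to and including an alarm,
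$$\sum_{s\le t}(\mathcal R_s^*-r_s(a_s))\le O\Bigl(\kappa\sqrt{KTd}+\kappa\sum_{j\le J}\Bigl(\frac{Kd}{\varepsilon_j}+\varepsilon_j|A_j|\Bigr)\Bigr)=O(\kappa\lambda^2B).$$
By statement 1, $\mu_t$ never exceeds the optimal value. So there is no alarm, and the regret is $\widetilde O(B)$.

**General environments.** Let $t$ be the last round at which the test is performed and passes. Then
$$\sum_{s\le t}(\mathcal R_s^*-r_s(a_s))\le C\kappa\lambda^2B+\sum_{s\le t}(\mathcal R_s^*-\mu_t).\tag{2}$$

Suppose $|A_j\cap U\cap[t]|\ge h_j$ for some $U\in\sigma$. By statement 2, learner $j$ has reported on $U$. By Lemma 2, its average regret on the reported rounds is at most $\kappa(4J+\frac12)\varepsilon_j$. Statement 1 then gives $\mu_t\ge\mathcal R_U^*-\Gamma\varepsilon_j$, where $\Gamma=9\kappa\lambda$.

Hence $A_j$ has not hit the target $\{U\in\sigma:\mathcal R_U^*>\mu_t+\Gamma\varepsilon_j\}$ by time $t$. By statement 3,
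$$\bigl|\{s\le t:\mathcal R_s^*-\mu_t>\Gamma\varepsilon_j\}\bigr|\le4V_\Sigma(B)/\varepsilon_j.$$
Since $\mathcal R_s^*-\mu_t\le1\le2\Gamma\varepsilon_1$, summing over dyadic levels bounds the last term of (2) by
$$\Gamma\varepsilon_JT+\sum_{j\le J}2\Gamma\varepsilon_j\cdot\frac{4V_\Sigma(B)}{\varepsilon_j}=\widetilde O(B+V_\Sigma(B)).$$

The alarm round costs at most one. Summing Lemma 2 over the regimes of $\sigma$ bounds the remaining regret by $\widetilde O(\sqrt{KTmd})$. If the final rate is $1/(2K)$, this bound holds trivially because $T\le2\sqrt{KTmd}$. ∎

### 5.3 From an algorithm to a replay strategy

We prove Theorem 1(b).

**The class.** Let $K'\in(K/2,K]$ and $N\in[T^3,2T^3)$ be powers of two, and let $k=2\lfloor d/(2\ln N)\rfloor$. The assumption on $d$ gives $k\ge\max\{3\ln(4T),\,d/(8\ln T)\}$.

Contexts are uniform on the field $\mathbb F_N$. A policy evaluates a polynomial of degree less than $k$ and then applies a fixed map $\mathbb F_N\to[K']$ whose fibers have equal size. So $\ln|\Pi|\le d$. A uniformly random polynomial gives a policy $\theta$ whose values are uniform on $[K']$ and $k$-wise independent.

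**The distributions.** Fix $\varepsilon\in(0,1]$, and let $h=Kd/\varepsilon^2$ and $\gamma=\varepsilon\sqrt{k/(100d)}$. Call actions $2,\dots,K'$ *risky* and all others *safe*. Rewards are Bernoulli, and safe actions always have mean $\frac12+\frac\gamma4$. A risky action $a$ has mean $\frac12$ under $\mathcal D^0$. Under $\mathcal D^\theta$ it has mean
$$\frac{1+\gamma\psi(\theta(x),a)}2,\qquad\psi(c,a)=\frac{K'\mathbf 1\{c=a\}-1}{K'-1}.$$
For uniform $c$, the variable $\psi(c,a)$ has mean zero and variance $1/(K'-1)\le4/K$.

The constant policy $1$ is optimal at every context under $\mathcal D^0$, and $\theta$ is optimal at every context under $\mathcal D^\theta$. So expected regret is nonnegative in each round. Under $\mathcal D^\theta$, a safe action loses $\gamma/4$ whenever $\theta(x)\ne1$.

**The strategy.** Let $A$ be the set of rounds on which the algorithm plays a risky action. Write $\mathbb P_0,\mathbb E_0$ for the stationary environment $\mathcal D^0$. The expected regret there is $B_0=\gamma\mathbb E_0|A|/4\le B$. By the definition of the game, some target $\mathcal W$ satisfies
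$$\mathbb E_0X_h(A,\mathcal W)\ge\mathcal E^*:=\mathcal E(CB\sqrt{\ln T}/\varepsilon,\ h).$$
Also $\mathcal E^*\ge1$, because $h>1$ and so nothing is hit in round one.

Draw independent policies $\theta_U$ for $U\in\mathcal W$. Use $\mathcal D^{\theta_U}$ on each such $U$ and $\mathcal D^0$ elsewhere. Write $\mathbb P_1$ for the resulting mixture of environments.

**Unhit regimes are invisible.** Fix $t\in U^*\in\mathcal W$. Let $G_t$ be the event that $t\notin A$, that $x_1,\dots,x_t$ are distinct, and that $\mathcal W$ is not hit by time $t$.

Fix a history in $G_t$ up to the choice of $a_t$, including the algorithm's random bits. Given the policies $\theta_U$, its likelihood ratio with respect to $\mathbb P_0$ is
$$\prod_{U\in\mathcal W}\ \prod_{s\in A\cap U,\ s<t}(1+Z_s),\qquad Z_s=\gamma\,(2r_s(a_s)-1)\,\psi(\theta_U(x_s),a_s).$$

Now average over the policies, conditioning on the value $\theta_{U^*}(x_t)$. Within each regime, the $Z_s$ remain $(k-1)$-wise independent with mean zero. They satisfy $|Z_s|\le1/2$, and their variances sum to at most $4\gamma^2h/K=k/25$.

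By Lemma 7, each inner product has mean at least $1-2e^{-k/3}\ge1-1/(2T)$. Different regimes are independent, so the whole product has mean at least $1/2$. Since $\theta_{U^*}(x_t)\ne1$ with probability at least $1/2$,
$$\mathbb P_1\bigl(G_t,\ \theta_{U^*}(x_t)\ne1\bigr)\ge\tfrac14\mathbb P_0(G_t).$$

A repeated context has probability at most $1/(2T)$. Summing over $t\in\bigcup\mathcal W$, the expected regret $B_1$ under $\mathbb P_1$ satisfies
$$B_1\ge\frac\gamma{16}\Bigl(\mathbb E_0X_h(A,\mathcal W)-\mathbb E_0|A|-\frac12\Bigr)\ge\frac{\gamma\mathcal E^*}{32}-\frac{B_0}4.$$
Therefore $\max\{B_0,B_1\}\ge\gamma\mathcal E^*/40$. All environments involved follow a schedule in $\Sigma$. Since $\gamma\ge\varepsilon/(29\sqrt{\ln T})$, choosing a near-optimal $\varepsilon$ finishes the proof. ∎

### 5.4 The value of the game

**Proposition 3.** *Let $d\ge C\ln^2T$ and $B=\beta\sqrt{KTd}$ with $\beta\ge1$.*

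*(a) **Covariates.** Given $q\le T$ orderings of $[T]$, let $\Sigma$ consist of the partitions into at most $m\le T$ intervals of any one ordering. Then*
$$V_\Sigma(B)=\widetilde O\Bigl(\min\Bigl\{T,\ \Bigl(\sqrt m+\frac{\min\{q,m\}}\beta\Bigr)\sqrt{KTd}\Bigr\}\Bigr),$$
*with replay sets that can be drawn in polynomial time. For some orderings, this is tight up to logarithms.*

*(b) **Seasons.** Let $\Sigma$ consist of the partitions into residue classes modulo $p$, for $p\le P$. If $2\le P\le T^{1/k}$ for a fixed integer $k\ge2$, then*
$$V_\Sigma(B)=\widetilde\Omega\Bigl(\min\Bigl\{T,\ P^{\frac k{k+1}}\beta^{-\frac{k-1}{k+1}}\sqrt{KTd}\Bigr\}\Bigr).$$

*(c) **Recurrence.** Let $n\le S\le T$, and let $\Sigma$ consist of the schedules obtained by grouping at most $S$ intervals into at most $n$ regimes. Then*
$$V_\Sigma(B)=\widetilde\Omega\bigl(\min\{T,\ nKTd/B,\ \sqrt{KSTd}\}\bigr).$$

The proof is in Appendix C.

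In (a), each ordering sorts the rounds by a covariate known in advance, and the learner does not know which covariate matters. Up to $\sqrt m$ candidates can be handled for free, and oracle-efficiently. Ordinary switching is the case $q=1$.

In (b), Pool$(\frac12\sqrt{d/(KT)})$ on all residue classes is oracle-efficient. By Lemma 2 it has regret $\widetilde O(P\sqrt{KTd})$ for every period $P$ at once. Theorem 1(b) shows that no algorithm can improve the exponent of $P$ uniformly in $P$ and $T$. With a known bound $P$ on the period, tuning the rate gives $\widetilde O(\sqrt{PKTd})$.

### 5.5 Long-term memory without parameters

Theorem 1 compares stationary environments with one given family. It does not characterize simultaneous adaptation to a whole hierarchy of families, and we leave that general problem open. For recurring distributions we can solve it.

Call an environment *$(S,n,\rho)$-recurrent* if $[T]$ splits into at most $S$ intervals, called *segments*, with labels in $[n]$, such that distributions with the same label are within total variation distance $\rho$.

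**Theorem 4.** *For every $B\ge\sqrt{KTd}$ there is an algorithm, not depending on $S$, $n$ or $\rho$, whose regret in every $(S,n,\rho)$-recurrent environment is, with probability $1-\delta$,*
$$\widetilde O\Bigl(B+\sqrt{KST}+\min\Bigl\{\frac{nKTd}B,\sqrt{KSTd}\Bigr\}+\rho T\Bigr).$$
*Let $\rho=0$, $n\le S\le T$ and $d\ge C\ln^2T$. Up to logarithms and the cap $T$, the third term is necessary for every algorithm with expected stationary regret at most $B$. The second term is necessary when $n\ge K$.*

The proof is in Appendix D. The algorithm uses $T^{O(d)}$ windows, so this is a statistical guarantee only.

Taking $B=\sqrt{KTnd}$ and $B=\sqrt{KTd}$ gives the two rates in the abstract. The latter is never worse than the switching bound of Chen et al., up to logarithms. It also implies their variation bound $\widetilde O(\sqrt{KTd}+(Kd\Delta)^{1/3}T^{2/3})$: an environment with total variation $\Delta$ is recurrent with $S=n\le1+\Delta/\rho$ for every $\rho>0$, and one optimizes over $\rho$.

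## Appendix A. Useful Lemmas

The first lemma collects the standard martingale forms of the Chernoff and Freedman inequalities.

**Lemma 5.** *Let $X_t\in[0,1]$ be adapted, let $\mathbb E_t$ denote expectation given the past, and let $y>0$. Each of the following holds with probability at least $1-e^{-y}$:*
$$\sum X_t\le2\sum\mathbb E_tX_t+y,\qquad\sum\mathbb E_tX_t\le2\sum X_t+2y,\qquad\pm\sum(X_t-\mathbb E_tX_t)\le\sum\mathbb E_tX_t^2+y.$$

Multiplying by indicators, we may restrict these sums to predictably selected rounds.

**Lemma 6.** *Let $\widetilde Q$ be the average of $M\ge1/\eta$ independent vectors, each equal to $\mathbf 1_\pi$ with probability $Q(\pi)$ and to zero with the remaining probability. Then $f_{Q,\pi}\le\mathbb Ef_{\widetilde Q,\pi}\le2f_{Q,\pi}$ pointwise.*

*Proof.* The first inequality is Jensen's. For the second, let $z=Q(\pi(x)|x)$, which we may assume positive, and let $Y\sim\mathrm{Bin}(M,z)$. Then
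$$\mathbb Ef_{\widetilde Q,\pi}(x)=\mathbb E\frac{\eta M}{\eta M+Y}\le\eta M\,\mathbb E\frac1{1+Y}\le\frac\eta z.$$
The expectation is also at most one, and $\min\{1,\eta/z\}\le2\eta/(\eta+z)$. ∎

The next lemma is a one-sided form of the principle that bounded independence fools products of small total variance (see Gopalan et al., 2015).

**Lemma 7.** *Let $k$ be even. Let $Z_i$ be finitely many $(k-1)$-wise independent variables with mean zero, $|Z_i|\le1/2$ and $\sum\mathbb EZ_i^2\le k/24$. Then $\mathbb E\prod(1+Z_i)\ge1-2e^{-k/3}$.*

*Proof.* Let $Y=\sum\ln(1+Z_i)$, and let $Y'$ be the same sum for fully independent variables with the same marginals. Let $F$ be the Taylor polynomial of $\exp$ of odd degree $k-1$. For all real $y$,
$$e^y\ge F(y)\ge e^y-2^{-k}e^{2|y|}.$$
Therefore
$$\mathbb Ee^Y\ge\mathbb EF(Y)=\mathbb EF(Y')\ge1-2^{-k}\mathbb Ee^{2|Y'|}.$$
For $|z|\le1/2$ we have $(1+z)^{\pm2}\le1\pm2z+8z^2$. Hence $\mathbb Ee^{2|Y'|}\le2e^{k/3}$, and the claim follows from $\ln2>2/3$. ∎

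## Appendix B. Proof of the Main Lemma

Fix a window $U$, drop its subscript from the estimates, and write $\rho=\rho_U$. Fix a reference distribution $\mathcal D_s$ with $s\in U$. Under it, let $\mathcal R(\pi)$ be the expected reward, $g(\pi)=\max\mathcal R-\mathcal R(\pi)$, and $\phi(Q,\pi)=\mathbb Ef_{Q,\pi}(x)$. Let $\phi_t$ be the same expectation under $\mathcal D_t$.

For $t\in U$, both $|\mathcal R_t-\mathcal R|$ and $|\phi_t-\phi|$ are at most $\rho$. Put $e_k=2^{-k}+\rho$. Proposals and acceptance decisions do not depend on $x_t$, so they are predictable.

### B.1 Concentration of the estimates

Consider the estimates formed from a completed stage $k$. Let $\mathrm{avg}$ denote the average over its $N_k$ accepted rounds, and let $Q_t$ be the value of $Q^M$ in round $t$.

The variable $\eta\widehat r_t(\pi(x_t))$ lies in $[0,1]$ and has conditional second moment at most $\eta\phi_t(Q_t,\pi)$. Apply Lemma 5 with $y=O(d\lambda)$ and take a union bound over windows, stages and policies. By the choice of $N_k$,
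$$|\widehat{\mathcal R}(\pi)-\mathcal R(\pi)|\le\mathrm{avg}\,\phi(Q_t,\pi)+2e_{k+1}.\tag{3}$$

The vector $\widetilde Q$ of Lemma 6 takes at most $(|\Pi|+1)^M$ values. Apply the first two inequalities of Lemma 5 to every $f_{\widetilde Q,\pi}$ with $y=O(d\lambda/\eta)$, and then average over $\widetilde Q$. For all $Q$ and $\pi$,
$$\phi(Q,\pi)\le4\widehat\phi(Q,\pi)+e_{k+1},\qquad\widehat\phi(Q,\pi)\le4\phi(Q,\pi)+4e_{k+1}.\tag{4}$$

We claim that the estimates in use during stage $k$ satisfy
$$\phi\le4\widehat\phi+e_k,\qquad\widehat\phi\le4\phi+4e_k,\qquad|\widehat{\mathcal R}-\mathcal R|\le\tfrac12g+72e_k.\tag{5}$$
The last inequality implies $|\max\widehat{\mathcal R}-\max\mathcal R|\le72e_k$, and hence
$$\tfrac12g-144e_k\le\widehat g\le\tfrac32g+144e_k.\tag{6}$$

The claim holds for $k=0$ because $e_0\ge1$. Suppose it holds in stage $k$. In an accepted round, every $\pi$ satisfies
$$64\widehat\phi(Q_t,\pi)\le\widehat g(\pi)+400e_k\le\tfrac32g(\pi)+544e_k.$$
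So $\phi(Q_t,\pi)\le\frac12g(\pi)+35e_k$. Since $e_k\le2e_{k+1}$, (3) and (4) give (5) for stage $k+1$.

### B.2 The bonus pays for the proposals

Consider an own round $t\in U$ in stage $k$, and let $Z=\max_\pi s_U(Q_t,\pi)\ge0$. Scores can only decrease as $Q$ grows, so $s_U(Q^{i-1},\pi_{U,i})\ge Z$ for every $i$. By (6) and (5),
$$g(\pi_{U,i})\le128\widehat\phi(Q^{i-1},\pi_{U,i})-2Z+288e_k\le512\phi(Q^{i-1},\pi_{U,i})+800e_k-2Z.$$
If the round is not accepted, then $2Z>800\cdot2^{-k}$. Averaging over $i$ and passing to $\mathcal D_t$ gives
$$\mathcal R_t^*-\mathbb E_t[\bar r_U+512\bar f_U]\le800\cdot2^{-k}\mathbf 1\{t\text{ accepted}\}+O(\rho).$$
There are $O(\lambda)$ stages, and $2^{-k}N_k=O(d\lambda/\eta)$. For the set $O$ in the lemma, it follows that
$$\sum_{t\in O}\bigl(\mathcal R_t^*-\mathbb E_t[\bar r_U+512\bar f_U]\bigr)\le C\bigl(\lambda^2d/\eta+\rho|O|\bigr).\tag{7}$$

### B.3 Combining the windows

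We first bound the total bonus in one round. Put $z_{i,a}=\eta+Q^i(a|x_t)$. Each increment $z_{i,a}-z_{i-1,a}$ is at most $1/M\le z_{i-1,a}$. Using $z\le2\ln(1+z)$ on $[0,1]$ and telescoping,
$$\sum_{U'}w_{U'}\bar f_{U'}=\frac\eta{1-K\eta}\sum_{a,i}\frac{z_{i,a}-z_{i-1,a}}{z_{i-1,a}}\le4\eta K\ln\frac1\eta=O(\lambda\eta K).\tag{8}$$
The definition of $p_t$ also gives
$$\sum_{U'}w_{U'}\bar r_{U'}\le r_t(a_t)+2\eta K,\qquad\sum_{U'}w_{U'}\bar r_{U'}^2\le\frac2{p_t(a_t|x_t)}.\tag{9}$$

The update preserves total weight, so $W_U\le|\mathcal U|$ at all times. Moreover $0\le\eta'y_{U'}\le1$. Taking logarithms and using $e^z\le1+z+z^2$ on $[0,1]$,
$$\sum_{t\in O}y_U\le\frac{\ln|\mathcal U|}{\eta'}+\sum_{t\in O}\sum_{U'}w_{U'}\bigl(y_{U'}+\eta'y_{U'}^2\bigr).$$
By (8) and (9), the inner sum is at most $r_t(a_t)+C(\lambda\eta K+\eta/p_t(a_t|x_t))$.

Apply Lemma 5, with $y=O(d\lambda)$, to $\eta r_t(a_t)$ and to $\eta/p_t(a_t|x_t)$. The latter has conditional mean $\eta K$. We obtain
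$$\sum_{t\in O}y_U\le\sum_{t\in O}\mathcal R_t(p_t)+C\lambda\bigl(d/\eta+\eta K|O|\bigr).\tag{10}$$

For the other direction, $p_t\ge\eta+Q^{i-1}$ implies $\mathbb E_t(\eta\bar r_U)^2\le\eta\,\mathbb E_t\bar f_U$. Lemma 5 therefore gives
$$\sum\bar r_U\ge\sum\mathbb E_t[\bar r_U-\bar f_U]-y/\eta,\qquad\sum\bar f_U\ge\tfrac12\sum\mathbb E_t\bar f_U-y.$$
Hence
$$\sum_{t\in O}y_U\ge\sum_{t\in O}\mathbb E_t[\bar r_U+512\bar f_U]-C\lambda d/\eta.\tag{11}$$

The choice of $y$ allows a union bound over all windows and end times. Combining (7), (10) and (11) proves the lemma. ∎

## Appendix C. Omitted Details in Section 5.4

Throughout, $\ell=B/\varepsilon$ and $h=Kd/\varepsilon^2$.

**Upper bound in (a).** Let $L=\lfloor\log_2T\rfloor+1$. For each ordering and each dyadic interval of time contained in $[T]$, sort the interval by that ordering and cut it into consecutive blocks of $\lceil h\rceil$ rounds. Put each block into $A$ independently with probability $\alpha=\min\{1,\ell/(qLT)\}$. Then $\mathbb E|A|\le\ell$.

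The first $x$ rounds of a target are its intersection with a prefix of $[T]$, and a prefix splits into at most $L$ dyadic intervals. So these rounds contain at least $x/\lceil h\rceil-2mL$ full blocks that each lie inside one regime. Selecting any of them produces a hit. Summing the tail probabilities gives
$$\mathcal E(\ell,h)=O\bigl(h(mL+1/\alpha)\bigr).$$

Alternatively, select each round independently with probability $\min\{1,\ell/T\}$. A hit occurs once $m\lceil h\rceil$ rounds of the target are selected, so $\mathcal E(\ell,h)=O(mh(1+T/\ell))$.

Together with $\mathcal E\le T$, these bounds give
$$\varepsilon\,\mathcal E(\ell,h)=\widetilde O\bigl(\min\{\varepsilon T,\ mKd/\varepsilon\}+\min\{q,m\}KTd/B\bigr).$$
The first term is at most $\sqrt{KTmd}$.

**A criterion for lower bounds.** Suppose there is a random schedule in $\Sigma$ such that every fixed set of size at most $2\ell$ fails to hit it, by time $T$, with probability at least $1/2$. Use all its regimes as the target. Markov's inequality gives $\mathcal E(\ell,h)\ge T/4$, and so $V_\Sigma(B)\ge\varepsilon T/4$.

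**Lower bound in (a).** The term $\sqrt{KTmd}$ follows from (1). For the other term, let $q'=\min\{q,m\}$. Take $q'$ independent, uniformly random labelings $[T]\to[m]$, and obtain an ordering from each by sorting by label.

For a choice of one label per labeling, let $\nu(t)$ count the chosen classes containing $t$. These counts are independent $\mathrm{Bin}(q',1/m)$ variables. With $s=2+\ln T$ we have $\mathbb Ee^{(\nu(t)-s)_+}\le1+1/T$. By Markov's inequality and a union bound over the $m^{q'}$ choices, some labelings satisfy
$$\sum_{t\in A}\nu(t)\le s|A|+q'\ln m+2\qquad\text{for all choices and all }A.$$

If $A$ hits at least half of the $q'$ schedules, choosing the classes it hits makes the left side at least $q'h/2$. Since $h\ge C\ln^2T$, this forces $|A|\ge q'h/(4s)$. The criterion applies with $\varepsilon=\min\{1,q'Kd/(9sB)\}$.

**Proof of (b).** Draw the period uniformly from the set $\mathcal P$ of primes in $(P/2,P]$, which has size $\Omega(P/\ln P)$. Choose one residue class for each prime, and let $\nu(t)$ count the chosen classes containing $t$.

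Since $P^k\le T$, the Chinese remainder theorem shows that any $k$ of these classes share at most $2T(2/P)^k$ rounds. Hence $\sum_t\binom{\nu(t)}k=O_k(T)$, and therefore $\sum_t\nu(t)^k=O_k(T)$. If $A$ hits at least half of the schedules, Hölder's inequality gives
$$\frac{|\mathcal P|h}2\le\sum_{t\in A}\nu(t)\le O_k\bigl(|A|^{1-1/k}T^{1/k}\bigr).$$

Write $\varepsilon=z\sqrt{Kd/T}$, so that $h=T/z^2$ and $\ell=\beta T/z$. For $|A|\le2\ell$, the last display requires $z^{k+1}=\Omega_k(|\mathcal P|^k/\beta^{k-1})$. Take $z$ a constant factor below this threshold, cap $\varepsilon$ at one, and apply the criterion.

**Proof of (c).** Split $[T]$ into $S$ intervals of length at most $2T/S$, and give them independent uniform labels in $[n]$. Fix $A$ with $|A|\le2\ell$. By Lemma 5, with probability at least $1/2$ every regime contains at most
$$\frac{4\ell}n+\frac{2T}S\ln(2n)$$
rounds of $A$. This is less than $h$ for
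$$\varepsilon=\min\Bigl\{1,\ \frac{nKd}{9B},\ \sqrt{\frac{KSd}{4T\ln(2n)}}\Bigr\},$$
so the criterion applies. ∎

## Appendix D. Omitted Details in Section 5.5

**Lower bounds.** The third term of Theorem 4 follows from Theorem 1(b) and Proposition 3(c).

For the second term we use the construction of Auer et al. (2002, Theorem 5.1). It shows that a uniform choice among $K'$ Bernoulli bandit instances forces regret $\Omega(\min\{H,\sqrt{K'H}\})$ in $H$ rounds. The class of Section 5.3 contains $K'>K/2$ constant policies. Give the other actions reward zero, and make this choice independently on $S$ segments of nearly equal length.

### D.1 The algorithm

Let $\mathcal U$ consist of all unions of at most $d$ intervals, so $|\mathcal U|\le(T+1)^{2d}\le T^{4d}$. Put $\Lambda=C\kappa\lambda$ and $\omega(I)=3\sqrt{\lambda|I|}$.

> **Algorithm 3: Ada-Pool$(B)$**
>
> Run epochs with budgets $b=B,2B,4B,\dots$. Once $b>T/4$, play arbitrarily. An epoch starting at time $\tau$ uses fresh learners Pool$(\eta_j)$ with $\eta_j=2^jb/(KT)$ for $0\le j\le J$, where $J$ is the largest integer with $2^Jb\le T/2$.
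>
> **Step 1. Draw replay sets.** For each $j\in[J]$, each power of two $1\le\ell\le2^{1-j}T$, and each integer $0\le i<T/\ell$, add the block $(i\ell,(i+2)\ell]\cap[T]$ to $A_j$ independently with probability $2^{-j}$.
>
> **Step 2. Act.** In round $t$, draw $c_t$ uniformly from $\{0,\dots,J\}$. Call learner $c_t$ if $c_t=0$ or $t\in A_{c_t}$. Otherwise play the policy $p_t^0$ that learner $0$ would use, and update nobody.
>
> **Step 3. Test.** For $j\in[J]$ and intervals $I\subseteq[\tau,t]$, let
> $$G_j(I)=\sum_{s\in I\cap A_j}r_s(a_s)\bigl(\mathbf 1\{c_s=j\}-\mathbf 1\{c_s=0\}\bigr).$$
> End the epoch if, for some $j$, either (i) $G_j([\tau,t])<-\Lambda b$, or (ii) some disjoint intervals satisfy $\sum_I(G_j(I)-\omega(I))>\Lambda b$.

Fix an epoch and condition on the history before it. For the analysis, continue it to time $T$ regardless of the tests. Let $g_t=\mathrm{Reg}_t(p_t^0)\in[0,1]$, and let $H_j(I)$ be the sum of $\mathrm{Reg}_t(p_t)$ over the own rounds of learner $j$ in $I$.

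Learner $0$ is updated only when $c_t=0$, and it uses its own random bits. So the entire sequence $(g_t)$ is independent of the replay sets.

By Azuma's inequality and Lemma 5, the following hold for all $j\ge1$ and all intervals $I\subseteq[\tau,T]$:
$$\Bigl|G_j(I)-\sum_{t\in I\cap A_j}\frac{g_t}{J+1}+H_j(I)\Bigr|\le\omega(I),\qquad\Bigl|H_0(I)-\sum_{t\in I}\frac{g_t}{J+1}\Bigr|\le\omega(I),\qquad|A_j|=O(\lambda2^{-j}T).\tag{12}$$
Each of these events, and each used below, fails with probability at most $2e^{-\lambda}$. A union bound over all of them in all epochs costs at most $\delta$.

Fix $(u,v)\in\{(1,nd),\ (d,0)\}$. Let $Z$ be a union of $s$ disjoint intervals, each inside a segment. Grouping them by label partitions $Z$ into at most $\min\{s,\ n+s/d\}$ windows, each of diameter at most $\rho$. If learner $j$ owns $o$ rounds of $Z$, Lemma 2 gives
$$H_j(Z)\le\kappa\Bigl(\frac{us+v}{\eta_j}+(\eta_jK+\rho)\,o\Bigr).\tag{13}$$

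### D.2 Bounding the number of restarts

Let $b^*=\sqrt{KT(uS+v)}+\rho T$, and suppose $b\ge b^*$. By (13) and the bound on $|A_j|$, we have $H_j([\tau,T])=O(\kappa\lambda b)$ for all $j\ge0$.

By (12), the statistic in (i) is at least $-H_j([\tau,T])-\omega([T])$. The statistic in (ii) is at most $H_0([\tau,T])+\omega([T])$. For a large enough constant in $\Lambda$, neither test ends the epoch. So every budget used lies in $[B,\max\{B,2b^*\}]$, and there are at most $\lambda$ epochs.

### D.3 Dynamic regret for an epoch

Let $j\ge1$ be the smallest index with $Y:=2^jb\ge\sqrt{KTSu}$, and put
$$\Phi=Y+KTv/b+\rho T.$$
We show that the regret of the epoch is $\widetilde O(\Phi)$. If $j>J$, then $T<2Y$ and there is nothing to prove. Otherwise define
$$\alpha=2^{-j}=\frac bY,\qquad s_0=\frac{Y^2}{KTu},\qquad N=\lceil16\lambda s_0\rceil,\qquad\gamma=\frac{C\lambda\Lambda\Phi}{s_0}.$$
Then $S\le s_0\le Y$ and $\gamma\ge1$. Also $\alpha s_0\ge1$, because $b^2\ge KTd\ge KTu$.

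**Cutting the epoch.** Cut each segment's intersection with $[\tau,T]$ greedily into *pieces* on which $\sum g_t\in[\gamma,2\gamma]$. Each segment leaves at most one remainder, with sum less than $\gamma$. Call a piece *short* if its length is at most $T/s_0$. At most $s_0$ pieces are not short.

Let $t^*$ be the end of the $N$-th short piece, or $T$ if there is no such piece. Then
$$\sum_{t=\tau}^{t^*}g_t\le2\gamma(N+s_0+S)=\widetilde O(\Phi).\tag{14}$$

**The epoch ends by $t^*$.** We may assume that there are $N$ short pieces. They are independent of $A_j$, and each has length at most $\alpha T$.

A piece with length in $(\ell/2,\ell]$ that starts in $(i\ell,(i+1)\ell]$ lies in the block $(i\ell,(i+2)\ell]$. At most two pieces are assigned to each block in this way. By a Chernoff bound, with probability $1-e^{-\lambda}$ the set $A_j$ contains $s\ge\alpha N/4\ge\alpha s_0$ of the pieces.

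By (12) and (13), these $s$ pieces satisfy
$$\sum_I(G_j(I)-\omega(I))\ge\frac{s\gamma}{J+1}-\kappa\Bigl(\frac{us+v}{\eta_j}+(\eta_jK+\rho)\frac{sT}{s_0}\Bigr)-6s\sqrt{\frac{\lambda T}{s_0}}.$$
Since $\eta_j=Y/(KT)$,
$$\frac u{\eta_j}=\frac{\eta_jKT}{s_0}=\frac Y{s_0},\qquad\frac v{\eta_j}=\alpha\frac{KTv}b\le\frac s{s_0}\cdot\frac{KTv}b,\qquad\sqrt{\frac T{s_0}}\le\frac Y{s_0}.$$
So the subtracted terms total $O(\kappa\Phi s/s_0)$. As $J+1\le\lambda$, the choice of $\gamma$ makes the sum exceed $\Lambda Ys/s_0\ge\Lambda b$. Test (ii) therefore ends the epoch by time $t^*$.

**Summing up.** Let $I$ be the realized epoch. By (14), the rounds in which $p_t^0$ is played cost $\widetilde O(\Phi)$ in total. Test (i) ensures $G_{j'}(I)\ge-\Lambda b-1$ for every $j'\ge1$. So (12) gives
$$H_{j'}(I)\le\sum_{t\in I}g_t+\Lambda b+1+\omega(I)=\widetilde O(\Phi).$$
The epoch thus has regret $\widetilde O(b+\sqrt{KTSu}+KTv/b+\rho T)$. This also holds for a final epoch with $b>T/4$.

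Now sum over epochs, using Section D.2 and $\sqrt{KTv}\le B+KTv/B$. The total regret is
$$\widetilde O\bigl(B+\sqrt{KTSu}+KTv/B+\rho T\bigr).$$
Taking the better of $(u,v)=(1,nd)$ and $(u,v)=(d,0)$ proves Theorem 4. ∎
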